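# Infinitely divisible majorants and Bernstein type inequalities for unbounded random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum $S_n$ of independent centered Hermitian random matrices, not necessarily bounded or identically distributed, is compared with a real infinitely divisible random variable without negative jumps. The comparison bounds $\mathbb E\operatorname{tr}f(S_n)$ for all mixtures $f$ of the functions $(x-t)_+^3$. It loses no constants, and its conditions are necessary as well as sufficient. As a consequence, the worst case value of $\mathbb E\operatorname{tr}f(S_n)$ is found exactly, given the norm of the total variance and a general envelope for the tails of the summands. The resulting tail bounds are dimension free and, for subexponential summands, optimal up to a factor of $7.1$. The comparison is shown to fail for matrix martingales. An application to low rank estimation of density matrices is given.

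*Keywords and phrases:* noncommutative Bernstein inequality, infinitely divisible law, generalized moments, effective rank, quantum state tomography.

## 1. Introduction

Let $\mathbb H_m$ be the space of Hermitian $m\times m$ matrices with the semidefinite order. Functions of matrices are defined by spectral calculus, a number $a$ is identified with $aI$, and $\lambda^+(X)$ is the largest eigenvalue of $X$. If an observable $X$ is measured in a state $\rho$, the outcome has a distribution $\mu_{\rho,X}$ such that $\int h\,d\mu_{\rho,X}=\operatorname{tr}(\rho h(X))$.

Unless stated otherwise, $X_1,\dots,X_n$ are independent random matrices in $\mathbb H_m$ with $\mathbb EX_j=0$ and $\mathbb E\|X_j\|^2<\infty$. We write $S_k:=X_1+\dots+X_k$.

Imagine that each $X_j$ is measured on its own copy of $\rho$. Suppose that, whatever $\rho$ is, the sum of the outcomes has variance at most $\sigma^2$, and the expected number of outcomes above a level $u\ge U$ is at most $T(u)$. In matrix terms,

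$$\sum_j\mathbb EX_j^2\le\sigma^2I,\qquad \sum_j\mathbb E\,\mathbf 1(X_j>u)\le T(u)I,\quad u\ge U. \tag{1.1}$$

How large can the eigenvalues of $S_n$ be? Under a compatibility condition on $\sigma^2,T,U$, we construct a centered compound Poisson variable $\zeta$ such that

$$\sup\ \mathbb E\operatorname{tr}f(S_n)=m\,\mathbb Ef(\zeta),\qquad f\in\mathcal F. \tag{1.2}$$

The supremum is over all $n$ and all summands satisfying (1.1). The class $\mathcal F$ consists of the finite functions $f(x)=\int(x-t)_+^3\,\pi(dt)$, where $\pi$ is a nonnegative measure. It contains $e^{\lambda x}$ for $\lambda>0$ and $(x-t)_+^p$ for $p\ge3$. The supremum is approached by diagonal matrices, so noncommutativity costs nothing here. The envelope $T$ may decay polynomially.

Noncommutative Bernstein inequalities originate with Ahlswede and Winter [1], whose variance parameter is $\sum_j\|\mathbb EX_j^2\|$. Tropp [17] used Lieb's concavity theorem [12] to replace it with $\|\sum_j\mathbb EX_j^2\|$, which can be $m$ times smaller. For exponential $f$, his method gives the upper bound in (1.2). Minsker [13] replaced the dimension with an effective rank.

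Motivated by quantum state tomography, Koltchinskii [9] treated unbounded summands under Orlicz conditions on $\|X_j\|$. Later results for unbounded summands include those of Klochkov and Zhivotovskiy [8], Kroshnin and Suvorikova [10], and Jirak, Minsker, Shen and Wahl [6]; see also Junge and Zeng [7]. They give the order of the deviations, but do not identify the extremal law. Brailovskaya and van Handel [4] and Tropp [18] compare $S_n$ with a Gaussian matrix, up to error terms. That addresses a different question, and can be much more accurate for ensembles far from the worst case.

For real variables, the extremal role of infinitely divisible laws and the use of truncated powers are due to Pinelis and Utev [16], Pinelis [14, 15] and Bentkus [2, 3], among others. For matrices, Kumar and Meka [11] recently extended the Golden–Thompson inequality to functions with a convex second derivative. Heinävaara [5] had proved an analogue for free convolution.

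Iterating the inequality of [11] majorizes each summand separately, and so leads back to the variance $\sum_j\|\mathbb EX_j^2\|$. To reach (1.2), one needs a substitute for Lieb's theorem. It cannot be a martingale argument, because the comparison is false for martingales (Proposition 1). Our substitute is Lemma 1. It allows all the summands to be switched on simultaneously, so that their variances are added before a norm is taken.

## 2. Comparison with infinitely divisible laws

Write $x_+:=\max(x,0)$, $x_-:=(-x)_+$ and

$$\varphi(Y):=\operatorname{tr}Y_+^3,\qquad Y\in\mathbb H_m.$$

Fix $\sigma^2>0$ and a measure $\nu$ on $(0,\infty)$ with $\int x^2d\nu\le\sigma^2$ and $\int x^3d\nu<\infty$. Let $(\zeta_v)_{v\ge0}$ be the real Lévy process with mean zero, variance $\sigma^2v$ and Lévy measure $\nu$. Its Brownian part has variance $\sigma^2-\int x^2d\nu$ per unit time. Put $\zeta:=\zeta_1$ and

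$$c(s):=\int(x-s)_+^3\,\nu(dx),\qquad s\ge0.$$

For $\theta\in[0,1]$, let $S(\theta):=\sum_j\delta_jX_j$, where the $\delta_j$ are Bernoulli variables with mean $\theta$. Thus $S(1)=S_n$. The variables $\delta_j$, the matrices $X_j$ and the process $(\zeta_v)$ are all independent.

**Theorem 1.** *The following statements are equivalent.*

*(i) $\sum_j\mathbb EX_j^2\le\sigma^2I$, and $\sum_j\mathbb E\varphi(X_j-B)\le\operatorname{tr}c(B)$ for all matrices $B\ge0$.*

*(ii) For all $f\in\mathcal F$, $H\in\mathbb H_m$ and $\theta\in[0,1]$,*

$$\mathbb E\operatorname{tr}f(H+S(\theta))\le\mathbb E\operatorname{tr}f(H+\zeta_\theta).$$

The second condition in (i) will be reduced in Section 3 to a condition on the distributions $\mu_{\rho,X_j}$. The next version replaces $m$ with an effective dimension and allows an error in that condition.

**Theorem 2.** *Suppose that, for a matrix $0\le A\le I$ and a number $\beta\ge0$,*

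$$\sum_j\mathbb EX_j^2\le\sigma^2A, \tag{2.1}$$

$$\sum_j\mathbb E\varphi(X_j-B)\le\operatorname{tr}(A\,c(B))+\beta\quad\text{for all }B\ge0. \tag{2.2}$$

*Then, for all $t\ge0$,*

$$\mathbb E\operatorname{tr}(S_n-t)_+^3\le\operatorname{tr}(A)\,\mathbb E(\zeta-t)_+^3+\beta. \tag{2.3}$$

We will use the variational formula

$$\varphi(Y)=\max_{W\ge0}\big[3\operatorname{tr}(W^2Y)-2\operatorname{tr}W^3\big]. \tag{2.4}$$

Indeed, $\operatorname{tr}(W^2Y)\le\operatorname{tr}(W^2Y_+)\le\frac23\operatorname{tr}W^3+\frac13\operatorname{tr}Y_+^3$ by the Hölder and Young inequalities, with equality for $W=Y_+$. In particular, $\varphi$ is convex and nondecreasing.

The key step is a bound on the effect of one summand. The same bound is valid whether it is evaluated before or after the summand is added.

**Lemma 1.** *Let $X$ be a random matrix in $\mathbb H_m$ with $\mathbb EX=0$, $\mathbb E\|X\|^2<\infty$ and $\mathbb E\varphi(X)<\infty$. Define a nonrandom function on $\mathbb H_m$ by*

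$$\Psi(M):=3\operatorname{tr}(M_+\,\mathbb EX^2)+\mathbb E\varphi(X-M_-).$$

*Then, for all $H\in\mathbb H_m$,*

$$\mathbb E\varphi(H+X)-\varphi(H)\le\min\big\{\Psi(H),\ \mathbb E\Psi(H+X)\big\}.$$

The second bound does not follow from the first by Jensen's inequality, since $x_+$ is not operator convex.

*Proof.* Let $\Gamma,B\ge0$ be nonrandom matrices with $\Gamma-B=H$. Put

$$K:=H+X,\qquad Y:=K-\Gamma=X-B.$$

Apply (2.4) to $-Y=\Gamma-K$ with $W=K_-$. This gives

$$\operatorname{tr}Y_-^3\ge\operatorname{tr}K_-^3+3\operatorname{tr}(\Gamma K_-^2).$$

Since $x_+^3=x^3+x_-^3$ and $K=\Gamma+Y$, it follows that

$$\begin{aligned}\varphi(K)-\varphi(Y)&\le\operatorname{tr}K^3-\operatorname{tr}Y^3-3\operatorname{tr}(\Gamma K_-^2)\\&=\operatorname{tr}\Gamma^3+3\operatorname{tr}(\Gamma^2Y)+3\operatorname{tr}\big(\Gamma(Y^2-K_-^2)\big).\end{aligned}$$

We have $\mathbb EY=-B$ and $\mathbb EY^2=\mathbb EX^2+B^2$. Also, by (2.4),

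$$\operatorname{tr}\Gamma^3-3\operatorname{tr}(\Gamma^2B)=3\operatorname{tr}(\Gamma^2H)-2\operatorname{tr}\Gamma^3\le\varphi(H).$$

Taking expectations, we obtain

$$\mathbb E\varphi(K)-\varphi(H)\le3\operatorname{tr}(\Gamma\,\mathbb EX^2)+\mathbb E\varphi(X-B)-3\operatorname{tr}\big(\Gamma(\mathbb EK_-^2-B^2)\big). \tag{2.5}$$

First take $\Gamma=H_+$ and $B=H_-$. Then $\Gamma B^2=0$, so the last trace in (2.5) is nonnegative. This gives the bound $\Psi(H)$.

Next take $\Gamma=\mathbb EK_+$ and $B=\mathbb EK_-$, which is allowed because $\mathbb EK=H$. The last trace is again nonnegative, since

$$\mathbb EK_-^2-B^2=\mathbb E(K_--B)^2\ge0.$$

If $K'$ is a copy of $K$ independent of $X$, convexity of $\varphi$ gives $\mathbb E\varphi(X-B)\le\mathbb E\varphi(X-K'_-)$. Hence the right hand side of (2.5) is at most $\mathbb E\Psi(K')$. □

*Proof of Theorems 1 and 2.* The generator of $(\zeta_v)$ maps the function $y_+^3$ to

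$$\begin{aligned}\ell(y)&:=3\Big(\sigma^2-\int x^2d\nu\Big)y_++\int\big[(y+x)_+^3-y_+^3-3y_+^2x\big]\nu(dx)\\&=3\sigma^2y_++c(y_-).\end{aligned}$$

The function $\ell$ is nonnegative and Lipschitz. It is convex, because $c$ is convex and $-c'(0)=3\int x^2d\nu\le3\sigma^2$. Since $\mathbb E|\zeta|^3<\infty$, Dynkin's formula applies:

$$\mathbb E(y+\zeta_v)_+^3=y_+^3+\int_0^v\mathbb E\ell(y+\zeta_w)\,dw. \tag{2.6}$$

Each of (i), (ii) and (2.2) implies $\mathbb E\varphi(X_j)<\infty$ for every $j$. For (i) and (2.2), take $B=0$. For (ii), take $H=0$ and $\theta=1/2$. As $\lambda^+$ is subadditive, all the expectations below are finite.

For $u,v\in[0,1]$, put

$$M:=H+S(u)+\zeta_v,\qquad M_j:=M-\delta_jX_j,\qquad\Phi(u,v):=\mathbb E\varphi(M).$$

The function $\Phi$ is a polynomial in $u$. By (2.6), applied to each eigenvalue, its coefficients are continuously differentiable in $v$. Its partial derivatives are

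$$\partial_u\Phi=\sum_j\mathbb E\big[\varphi(M_j+X_j)-\varphi(M_j)\big],\qquad\partial_v\Phi=\mathbb E\operatorname{tr}\ell(M). \tag{2.7}$$

Assume (2.1) and (2.2), and let $\Psi_j$ be the function of Lemma 1 for $X_j$. The matrix $M_j$ is independent of $(\delta_j,X_j)$. Apply Lemma 1 conditionally on $M_j$, and average its two bounds with weights $1-u$ and $u$:

$$\begin{aligned}\mathbb E\big[\varphi(M_j+X_j)-\varphi(M_j)\big]&\le(1-u)\,\mathbb E\Psi_j(M_j)+u\,\mathbb E\Psi_j(M_j+X_j)\\&=\mathbb E\Psi_j(M).\end{aligned}$$

All the functions $\Psi_j$ are now evaluated at the same matrix. By (2.1) and (2.2),

$$\sum_j\Psi_j(M)\le3\sigma^2\operatorname{tr}(AM_+)+\operatorname{tr}(A\,c(M_-))+\beta=\operatorname{tr}(A\,\ell(M))+\beta.$$

Consequently,

$$\partial_u\Phi-\partial_v\Phi\le\beta-\mathbb E\operatorname{tr}\big((I-A)\ell(M)\big). \tag{2.8}$$

Under (i), we can take $A=I$ and $\beta=0$. Integrating (2.8) along $u+v=\theta$ gives $\Phi(\theta,0)\le\Phi(0,\theta)$, which is (ii) for $f(x)=x_+^3$. Replacing $H$ with $H-t$ and integrating with respect to $\pi(dt)$ gives (ii) for all $f\in\mathcal F$.

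For Theorem 2, take $H=-t$. For a nonrandom unit vector $e$, two applications of Jensen's inequality give

$$\mathbb E\langle\ell(M)e,e\rangle\ge\mathbb E\ell(\langle Me,e\rangle)\ge\mathbb E\ell(\zeta_v-t).$$

Use this for the eigenvectors of $I-A$ and integrate (2.8) along $u+v=1$:

$$\mathbb E\operatorname{tr}(S_n-t)_+^3\le m\,\mathbb E(\zeta-t)_+^3+\beta-(m-\operatorname{tr}A)\int_0^1\mathbb E\ell(\zeta_v-t)\,dv.$$

For $t\ge0$, the integral equals $\mathbb E(\zeta-t)_+^3$ by (2.6). This proves (2.3).

Finally, assume (ii). Its two sides coincide at $\theta=0$. Comparing their right derivatives by (2.7), we get

$$\sum_j\big[\mathbb E\varphi(H+X_j)-\varphi(H)\big]\le\operatorname{tr}\ell(H),\qquad H\in\mathbb H_m.$$

The choice $H=-B$ gives the second condition in (i). Now let $H=LW$, where $W$ is positive definite and $L\to\infty$. The variables

$$L^{-1}\big[\varphi(H+X_j)-\varphi(H)-3\operatorname{tr}(H^2X_j)\big]$$

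are nonnegative by convexity and converge to $3\operatorname{tr}(WX_j^2)$. Also, $L^{-1}\operatorname{tr}\ell(H)\to3\sigma^2\operatorname{tr}W$. Fatou's lemma yields $\sum_j\operatorname{tr}(W\,\mathbb EX_j^2)\le\sigma^2\operatorname{tr}W$ for all such $W$. This is the first condition in (i). □

## 3. Bernstein type inequalities for unbounded summands

Condition (2.2) can be checked with the following case of Theorem 9 of Kumar and Meka [11]. We include a short proof.

**Lemma 2.** *Let $X,B\in\mathbb H_m$, and let $B=\sum_kb_kP_k$ be the spectral representation of $B$. Then*

$$\varphi(X-B)\le\sum_k\operatorname{tr}\big(P_k(X-b_k)_+^3\big).$$

*Proof.* The path $F_t:=(X-t)_+-(B-t)_+$ is continuous and piecewise affine. It equals $X-B$ for large negative $t$ and $0$ for large positive $t$. Outside finitely many points,

$$-F_t'=\mathbf 1(X>t)-\mathbf 1(B>t)\le\mathbf 1(B\le t).$$

Since $(F_t)_+^2\le F_t^2$ and $(B-t)_+\mathbf 1(B\le t)=0$,

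$$\begin{aligned}-\frac d{dt}\varphi(F_t)=-3\operatorname{tr}\big((F_t)_+^2F_t'\big)&\le3\operatorname{tr}\big(F_t^2\,\mathbf 1(B\le t)\big)\\&=3\operatorname{tr}\big((X-t)_+^2\,\mathbf 1(B\le t)\big).\end{aligned}$$

Integration over $t\in\mathbb R$ gives the claim. □

By Lemma 2, condition (2.2) holds with $\beta=\operatorname{tr}R$ if, for a matrix $R\ge0$,

$$\sum_j\mathbb E(X_j-s)_+^3\le c(s)A+R,\qquad s\ge0. \tag{3.1}$$

We will also use an elementary fact. For $s\ge0$, let $g_s(x):=(x-s)_+^3/x^2$, with $g_s(0):=0$. Then

$$g_s\text{ is nondecreasing and 1-Lipschitz on }\mathbb R. \tag{3.2}$$

Indeed, $g_s$ vanishes for $x\le s$, and $g_s'(x)=(1-s/x)^2(1+2s/x)\in[0,1]$ for $x>s$.

We can now construct the extremal law in (1.2). Let $U>0$, and let $T\ge0$ be nonincreasing and right continuous on $[U,\infty)$. Assume that

$$\int_U^\infty u^2T(u)\,du<\infty,\qquad U^2T(U)+2\int_U^\infty uT(u)\,du\le\sigma^2. \tag{3.3}$$

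Given the first condition, the second holds for all large $U$. Let $\nu$ be the measure on $[U,\infty)$ with $\nu((u,\infty))=T(u)$ for $u\ge U$, whose atom at $U$ is chosen so that $\int x^2d\nu=\sigma^2$. Condition (3.3) makes this atom nonnegative. The corresponding $\zeta$ is a centered compound Poisson variable.

**Theorem 3.** *Assume (3.3) and define $\nu$ as above. Suppose that (2.1) holds and*

$$\sum_j\mathbb E\,\mathbf 1(X_j>u)\le T(u)A,\qquad u\ge U.$$

*Then (3.1) holds with $R=0$, and hence (2.3) holds with $\beta=0$. Moreover, for all $f\in\mathcal F$ and $H\in\mathbb H_m$,*

$$\sup\ \mathbb E\operatorname{tr}f(H+S_n)=\mathbb E\operatorname{tr}f(H+\zeta), \tag{3.4}$$

*where the supremum is over all $n$ and all $X_1,\dots,X_n$ satisfying (1.1).*

*Proof.* Fix $s\ge0$ and put $h(x):=x^2(g_s(x)-g_s(U))_+$. By (3.2), $h$ is nondecreasing and vanishes for $x\le U$. Also,

$$(x-s)_+^3\le g_s(U)x^2+h(x),$$

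with equality for $x\ge U$. Since $h(x)=\int_U^\infty\mathbf 1(x>u)h'(u)\,du$,

$$\sum_j\mathbb E(X_j-s)_+^3\le\Big(g_s(U)\sigma^2+\int_U^\infty T(u)h'(u)\,du\Big)A=c(s)A.$$

This proves the first claim. With Theorem 1, it also gives the upper bound in (3.4).

For the lower bound, let $a$ be the total mass of $\nu$, and let $n\ge a$. Take i.i.d. variables $\eta_j$ that vanish with probability $1-a/n$ and otherwise have law $\nu/a$. Put $\xi_j:=\eta_j-\mathbb E\eta_j\le\eta_j$. Then

$$\sum_j\mathbb E\xi_j^2\le\sigma^2,\qquad\sum_j\mathbb P\{\xi_j>u\}\le\nu((u,\infty)),\quad u>0. \tag{3.5}$$

The number of nonzero $\eta_j$ converges in law to a Poisson variable, and $\sum_j\mathbb E\eta_j=\int x\,d\nu$ for every $n$. Hence the law of $\sum_j\xi_j$ converges to that of $\zeta$ in total variation. Take $X_j:=\xi_jI$ and apply Fatou's lemma. □

For example, suppose that $\mathbb E\exp\{((X_j)_+/b)^\alpha\}\le2I$ for all $j$ and some $\alpha,b>0$. This is weaker than a $\psi_\alpha$-condition on $\|X_j\|$, and it allows $\alpha<1$. One can take

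$$T(u)=2ne^{-(u/b)^\alpha},\qquad U=C_\alpha\,b\log^{1/\alpha}\big(2+nb^2/\sigma^2\big).$$

This $U$ has the same form as the truncation level in Corollary 1 of [9]. Here it is the location of the atom of the extremal Lévy measure, and the factor $1+\delta$ in front of the variance has disappeared.

We pass from truncated powers to probabilities by the method of Pinelis [14].

**Theorem 4.** *Suppose that (2.1) and (2.2) hold with $\beta=0$. Let $Q$ be a positive log-concave function on $[0,\infty)$ such that $\mathbb P\{\zeta\ge u\}\le Q(u)$ for $u\ge0$. If $x>0$ and $Q(x)\le e^{-3}Q(0)$, then*

$$\mathbb P\Big\{\max_{k\le n}\lambda^+(S_k)\ge x\Big\}\le\frac{2e^3}9\operatorname{tr}(A)\,Q(x). \tag{3.6}$$

*Suppose in addition that $\nu$ is finite, $\int x^2d\nu=\sigma^2$, and $Q(x)=\mathbb P\{\zeta\ge x\}$. Then*

$$1-e^{-1}\le\frac{\sup\mathbb P\{\lambda^+(S_n)\ge x\}}{\min(1,\,m\,\mathbb P\{\zeta\ge x\})}\le\frac{2e^3}9, \tag{3.7}$$

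*where the supremum is over all $n$ and all summands satisfying (2.1) and (3.1) with $A=I$ and $R=0$.*

*Proof.* For $0\le t<x$, the sequence $\varphi(S_k-t)$ is a nonnegative submartingale. Doob's inequality and Theorem 2 give, for any value of $\beta$,

$$\mathbb P\Big\{\max_{k\le n}\lambda^+(S_k)\ge x\Big\}\le\frac{\operatorname{tr}(A)\,\mathbb E(\zeta-t)_+^3+\beta}{(x-t)^3}. \tag{3.8}$$

By log-concavity, there is $\lambda$ such that $Q(u)\le Q(x)e^{-\lambda(u-x)}$ for $u\ge0$. Setting $u=0$ shows that $\lambda x\ge3$. We can therefore take $t:=x-3/\lambda$, and then

$$\mathbb E(\zeta-t)_+^3\le3Q(x)\int_t^\infty(u-t)^2e^{-\lambda(u-x)}du=6e^3\lambda^{-3}Q(x).$$

This proves (3.6) and the upper bound in (3.7).

For the lower bound, let the $X_j$ be diagonal, with independent entries distributed as the variables $\xi_j$ in (3.5). They satisfy (2.1) and (3.1). As $n\to\infty$,

$$\mathbb P\{\lambda^+(S_n)\ge x\}\to1-(1-Q(x))^m\ge(1-e^{-1})\min(1,mQ(x)).\qquad□$$

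For subexponential summands, one can take $Q$ to be the tail of $\zeta$ itself.

**Corollary 1.** *Suppose that (2.1) holds and that, for some $b>0$,*

$$\sum_j\mathbb E(X_j-s)_+^3\le3\sigma^2b\,e^{-s/b}A,\qquad s\ge0. \tag{3.9}$$

*Let $\zeta$ be the centered compound Poisson variable whose jumps have rate $\sigma^2/(2b^2)$ and are exponential with mean $b$. If $\mathbb P\{\zeta\ge x\}\le e^{-3}\mathbb P\{\zeta\ge0\}$, then*

$$\mathbb P\Big\{\max_{k\le n}\lambda^+(S_k)\ge x\Big\}\le\min\Big(1,\ \frac{2e^3}9\operatorname{tr}(A)\,\mathbb P\{\zeta\ge x\}\Big).$$

*For $A=I$ and every such $x$, this bound exceeds the best possible one by a factor of at most $7.1$.*

*Proof.* For $\nu(dx)=\sigma^2e^{-x/b}dx/(2b^3)$, we have $\int x^2d\nu=\sigma^2$ and $c(s)=3\sigma^2be^{-s/b}$. Put $a:=\sigma^2/(2b^2)$. On $(0,\infty)$, the variable $\zeta/b+a$ has density

$$ae^{-a-y}\sum_{k\ge0}\frac{(ay)^k}{k!\,(k+1)!}=ae^{-a-y}\prod_{k\ge1}\Big(1+\frac{4ay}{z_k^2}\Big),$$

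where $z_k$ are the positive zeros of the Bessel function $J_1$. This density is log-concave, so the tail of $\zeta$ is log-concave on $[0,\infty)$. Apply Theorem 4, noting that $2e^3/(9(1-e^{-1}))<7.1$. □

Since $(x-s)_+^3\le\int_s^\infty x^2\mathbf 1(x>u)\,du$, condition (3.9) follows from

$$\sum_j\mathbb EX_j^2\,\mathbf 1(X_j>u)\le3\sigma^2e^{-u/b}A,\qquad u\ge0.$$

For this $\zeta$, we have $\log\mathbb Ee^{\lambda\zeta}=\sigma^2\lambda^2/(2(1-\lambda b))$ when $\lambda<1/b$. Thus the familiar Bernstein expression $\exp\{-x^2/(2\sigma^2+2bx)\}$ is a Chernoff estimate of the tail in Corollary 1.

The next inequality is of Fuk–Nagaev type. It needs no envelope and keeps the exact variance.

**Theorem 5.** *Let $V:=\sum_j\mathbb EX_j^2$, $\sigma^2\ge\|V\|$ and $d:=\operatorname{tr}(V)/\sigma^2$. For $U>0$, let $\zeta:=U(N-\mathbb EN)$, where $N$ is Poisson with mean $\sigma^2/U^2$. For $U=0$, let $\zeta$ be centered normal with variance $\sigma^2$. Then, for all $t\ge0$,*

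$$\mathbb E\operatorname{tr}(S_n-t)_+^3\le d\,\mathbb E(\zeta-t)_+^3+\beta(U),\qquad\beta(U):=\sum_j\mathbb E\operatorname{tr}\big(X_j^2(X_j-U)_+\big). \tag{3.10}$$

*In particular, if $U,x>0$ and $\lambda:=U^{-1}\log(1+Ux/\sigma^2)$ satisfies $\lambda x\ge3$, then*

$$\mathbb P\Big\{\max_{k\le n}\lambda^+(S_k)\ge x\Big\}\le d\exp\Big\{-\frac{x^2}{2\sigma^2+2Ux/3}\Big\}+\frac{\lambda^3}{27}\,\beta(U).$$

*Proof.* We may assume that $\beta(U)<\infty$. Here $c(s)=\sigma^2g_s(U)$. By (3.2),

$$(y-s)_+^3\le g_s(U)y^2+y^2(y-U)_+.$$

Hence (3.1) holds with $A=V/\sigma^2$ and $R=\sum_j\mathbb EX_j^2(X_j-U)_+$. Theorem 2 gives (3.10).

For the tail bound, take $t=x-3/\lambda$ in (3.8) and use

$$\frac{(y-t)_+^3}{(x-t)^3}=\Big(1+\frac{\lambda(y-x)}3\Big)_+^3\le e^{\lambda(y-x)}.$$

The quantity $\mathbb Ee^{\lambda(\zeta-x)}$ is Bennett's bound, which does not exceed Bernstein's. □

The exponential inequalities of [17] extend to martingales. The comparison proved here does not, even when the conditional variances are nonrandom. Let $Z$ be standard normal.

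**Proposition 1.** *Let $m=101$. For every $\varepsilon>0$, there are martingale differences $X_1,\dots,X_n$ in $\mathbb H_m$ whose conditional variances are nonrandom and add up to $I$, such that*

$$\sum_j\mathbb E\operatorname{tr}|X_j|^3\le\varepsilon,\qquad\mathbb E\operatorname{tr}(S_n)_+^3\ge m\,\mathbb EZ_+^3+10^{-3}.$$

*Thus (3.10), with $t=U=0$, fails for martingales.*

*Proof.* Let $e$ be the first coordinate vector and $P:=I-ee^*$. Take independent $y\sim N(0,0.99)$, $Z\sim N(0,1)$ and a real vector $w\sim N(0,P/100)$. Put

$$D:=Z\,(ee^*+P/10),\qquad D':=ew^*+we^*.$$

Both are centered Gaussian matrices with second moment $ee^*+P/100$.

Let the first increment be $yP$. Let the second be $D'$ if $|y|\le0.05$, and $D$ otherwise. The conditional variances are nonrandom and add up to $I$. Denote the sum of the two increments by $S$.

If $D$ were always used, every eigenvalue on the diagonal would be standard normal, so that $\mathbb E\operatorname{tr}|yP+D|^3=m\,\mathbb E|Z|^3$. The inequality $|y+h|^3\le|y|^3+3y|y|h+3|y|h^2+|h|^3$ gives

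$$\mathbb E\big(\operatorname{tr}|yP+D|^3\,\big|\,y\big)\le100|y|^3+3|y|+1.1\,\mathbb E|Z|^3.$$

The matrix $yP+D'$ has 99 eigenvalues equal to $y$, and two more whose product is $-|w|^2$. Since $\mathbb E|w|^3\ge1$,

$$\mathbb E\big(\operatorname{tr}|yP+D'|^3\,\big|\,y\big)\ge99|y|^3+2.$$

We have $\mathbb E|Z|^3<1.6$. So, for $|y|\le0.05$, the second conditional expectation exceeds the first by more than $0.08$. This event has probability more than $0.03$. Therefore

$$\mathbb E\operatorname{tr}|S|^3\ge m\,\mathbb E|Z|^3+0.0024.$$

The law of $S$ is symmetric, so halving gives the claimed lower bound.

Finally, split each of the two increments into $k$ conditionally i.i.d. Gaussian increments. This preserves the law of $S$ and the total conditional variance, while the sum of the third moments becomes $O(k^{-1/2})$. □

## 4. Applications to low rank recovery

Consider the model of [9]. We observe independent pairs $(O_j,Y_j)$, $j=1,\dots,n$, where $O_j\in\mathbb H_m$ and $\mathbb E(Y_j\,|\,O_j)=\operatorname{tr}(\rho O_j)$. The design is isotropic on average, so that $n^{-1}\sum_j\mathbb EY_jO_j=\rho$. The unknown state $\rho$ belongs to a given closed convex set $\mathbb D$ of density matrices. Put

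$$X_j:=Y_jO_j-\mathbb EY_jO_j,\qquad\Xi:=S_n/n.$$

The estimator $\hat\rho$ of [9] is the projection of $\rho+\Xi$ onto $\mathbb D$ in the Hilbert–Schmidt norm $\|\cdot\|_2$. Theorems 1 and 2 of [9] are deterministic. For every $\Xi\in\mathbb H_m$, they show that this projection satisfies

$$\|\hat\rho-\rho\|_2^2\le\inf_{\rho'\in\mathbb D}\big[\|\rho'-\rho\|_2^2+(1+\sqrt2)^2\|\Xi\|^2\operatorname{rank}(\rho')\big]. \tag{4.1}$$

Our results bound both the deviations and the risk of $\hat\rho$ in terms of the single real variable $\zeta$.

**Corollary 2.** *Suppose that both $(X_j)$ and $(-X_j)$ satisfy condition (i) of Theorem 1. For $Q$ and $x$ as in (3.6), with probability at least $1-9mQ(x)$,*

$$\|\hat\rho-\rho\|_2^2\le\inf_{\rho'\in\mathbb D}\Big[\|\rho'-\rho\|_2^2+(1+\sqrt2)^2\,\frac{x^2\operatorname{rank}(\rho')}{n^2}\Big].$$

*If $r:=\operatorname{rank}(\rho)$, then, for all $p\ge3$,*

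$$\mathbb E\|\hat\rho-\rho\|_2^2\le\frac{15\,r}{n^2}\Big(\frac mr\,\mathbb E\zeta_+^p\Big)^{2/p}.$$

*Proof.* The first claim follows from (4.1) and (3.6), applied to $S_n$ and to $-S_n$.

For the second claim, assume that $\mathbb E\zeta_+^p<\infty$. Truncate the eigenvalues of $\Xi$ to $[-\tau,\tau]$ and apply (4.1) to the truncated matrix. Since projection onto $\mathbb D$ is nonexpansive,

$$\|\hat\rho-\rho\|_2\le(1+\sqrt2)\,\tau\sqrt r+\big(\operatorname{tr}(|\Xi|-\tau)_+^2\big)^{1/2}.$$

By Theorem 1 with $f(x)=x_+^p$,

$$\mathbb E\operatorname{tr}(|\Xi|-\tau)_+^2\le\tau^{2-p}\,\mathbb E\operatorname{tr}|\Xi|^p\le2m\,\tau^{2-p}n^{-p}\,\mathbb E\zeta_+^p.$$

For $\tau:=n^{-1}(m\,\mathbb E\zeta_+^p/r)^{1/p}$, the right hand side equals $2r\tau^2$. The claim follows from Minkowski's inequality and $(1+2\sqrt2)^2<15$. □

Since $\varphi$ is nondecreasing, it is enough to verify (3.1) for any matrices that dominate $\pm X_j$. For i.i.d. observations, one can use $I+|Y_jO_j|$.

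In the setting of Corollary 1, $(\mathbb E\zeta_+^p)^{1/p}\le C(\sigma\sqrt p+bp)$. Taking $p=\max(3,\log(m/r))$ gives a risk bound of order $r(\sigma^2p+b^2p^2)/n^2$, in which $\log(m/r)$ takes the place of $\log m$. With a polynomial envelope in Theorem 3, the same corollary applies to noise that has no exponential moments.

## References

[1] Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* **48** 569–579.

[2] Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32** 1650–1673.

[3] Bentkus, V. (2008). An extension of the Hoeffding inequality to unbounded random variables. *Lith. Math. J.* **48** 137–157.

[4] Brailovskaya, T. and van Handel, R. (2022). Universality and sharp matrix concentration inequalities. arXiv:2201.05142.

[5] Heinävaara, O. (2026). Convolution comparison measures. arXiv:2602.10373.

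[6] Jirak, M., Minsker, S., Shen, Y. and Wahl, M. (2024). Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948.

[7] Junge, M. and Zeng, Q. (2013). Noncommutative Bennett and Rosenthal inequalities. *Ann. Probab.* **41** 4287–4316.

[8] Klochkov, Y. and Zhivotovskiy, N. (2020). Uniform Hanson–Wright type concentration inequalities for unbounded entries via the entropy method. *Electron. J. Probab.* **25**.

[9] Koltchinskii, V. (2013). A remark on low rank matrix recovery and noncommutative Bernstein type inequalities. *IMS Collections* **9** 213–226.

[10] Kroshnin, A. and Suvorikova, A. (2024). Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878.

[11] Kumar, R. and Meka, R. (2026). A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774.

[12] Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* **11** 267–288.

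[13] Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* **127** 111–119.

[14] Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, Progr. Probab. **43** 297–314. Birkhäuser, Basel.

[15] Pinelis, I. (2014). On the Bennett–Hoeffding inequality. *Ann. Inst. Henri Poincaré Probab. Stat.* **50** 15–27.

[16] Pinelis, I. and Utev, S. (1985). Estimates of the moments of sums of independent random variables. *Theory Probab. Appl.* **29** 574–577.

[17] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[18] Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
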